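# A Short Proof that Robust Minimal Controllability Is Set Multi-Covering When the Eigenvalues Are Distinct

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust minimal controllability problem asks for a sparsest input matrix that keeps a linear time-invariant system controllable after any $s$ inputs fail. For dynamics with distinct eigenvalues, Pequito, Ramos, Kar, Aguiar and Ramos showed that this problem and its failure-free case reduce to set multi-covering and are NP-complete. We give a short proof of their theorem under the same spectral assumption, taking the dynamics to be rational in statements about complexity. One counting inequality gives the reduction for every $s$. The powers of one integer supply the numerical entries. Hardness follows by using the rows of a shifted adjacency matrix as left-eigenvectors, which turns the failure-free problem into the dominating set problem with no auxiliary states. The only result needed from control theory is the eigenvector test for controllability.

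## I. Introduction

Actuators are costly, and some of them will break or be attacked. A designer therefore wants few connections between the inputs and the state of a system, yet enough for controllability to survive failures. This leads to the following question.

$\mathcal Q_1$: *What are the sparsest input matrices for which a system remains controllable after the loss of any $s$ inputs?*

This is the *robust minimal controllability problem* (rMCP) of Pequito et al. [1]. The case $s=0$ is Olshevsky's *minimal controllability problem* (MCP) [2]. The main theorem of [1] concerns dynamics with distinct eigenvalues and a known left-eigenbasis. It has three parts, which we cite in the numbering of the arXiv version.

- The solutions to the rMCP in which each input drives one state variable correspond exactly to the solutions of a set multi-covering problem [1, Theorem 8].
- For $s=0$, every minimum cover yields a solution with a single input, whose entries can be computed deterministically in polynomial time [1, Theorem 5, with Theorems 3, 4 and 6].
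- The decision versions of both problems are NP-complete [1, Theorem 10].

We prove each part in a few lines, using no result from [1] or [2].

**Related Work:** The shortest earlier route that we know to all three parts combines three arguments.

The first is the passage to covering. Olshevsky [2] observed that the actuated variables must meet the support of every left-eigenvector. In [1], this is developed for one input, then for several inputs, and then for failures. Ballotta and Joseph [6] use the Jordan form and an integer program for a related problem, in which eigenvalues may repeat and the candidate actuators are part of the data.

The second is the choice of numerical values. A linear program is used in [1]. The deterministic algorithm of [2] performs a separate search for each entry. Zhou [4] corrects one entry at a time and shows that the number of violated conditions decreases. Zhang and Zhou [5] treat prescribed patterns when eigenvalues may repeat.

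The third is hardness, which [1] imports from [2]. There, a hitting set instance with $a$ elements and $b$ sets is embedded in a system with $a+b+1$ states. An exchange argument moves the actuation off the auxiliary states, the optimum shifts by one, and a further lemma passes from input vectors to input matrices. The recent survey [3] also presents this construction. Olshevsky additionally proves inapproximability, even for symmetric dynamics, which we do not address.

We borrow several ideas. Prescribing the eigenvectors through a diagonally dominant matrix is due to Olshevsky [2]. Lemma 1 below is implicit in [1] and appears in dual form in [7, Section V-A]; see also [8]. Weiss, Margaliot and Even [9] used dominating sets, through a different construction, to prove hardness for conjunctive Boolean networks. Replacing several unknowns by powers of one is the classical Kronecker substitution. Our greedy estimate is the standard comparison with a fractional cover, which goes back to Lovász [10]. $\circ$

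**Main Contributions:** The contribution is a simpler proof, with three savings. (*i*) A single inequality handles all input matrices and all $s$, so the MCP needs no separate development. (*ii*) Counting the roots of one univariate polynomial replaces the linear program and the entry-by-entry procedures. (*iii*) The hardness proof needs no auxiliary states, exchange argument or shift of the optimum. We also recover the approximation ratio of [1] and correct two of its auxiliary statements (Remark 1). $\circ$

Section II states the problems, and Section III lists the facts that we cite. Section IV contains the results and Section V two examples. The proofs are in the Appendix.

**Notation:** We write $[n]=\{1,\ldots,n\}$, $e_i$ for the $i$-th standard basis column, and $\|M\|_0$ for the number of non-zero entries of a vector or matrix $M$. A *pattern* $\bar B$ is a matrix with entries in $\{0,\star\}$. Its *realizations* are the real matrices that are non-zero exactly at the stars, and "almost all" refers to Lebesgue measure on those entries. A set $\mathcal N\subseteq[n]$ *meets* a column of $\bar B$ if that column has a star in some row $i\in\mathcal N$.

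## II. Problems Statement

Consider the system
$$x(k+1)=Ax(k)+Bu(k),\qquad A\in\mathbb R^{n\times n}.$$
The failure of an input deletes a column of $B$. Given an integer $s\ge0$, call $B$ *feasible* if $(A,B')$ is controllable for every $B'$ obtained from $B$ by deleting at most $s$ columns.

$\mathcal P_1$ (MCP): Given $A$, minimize $\|B\|_0$ over all $B\in\mathbb R^{n\times n}$ such that $(A,B)$ is controllable.

$\mathcal P_2$ (rMCP): Given $A$ and $s$, minimize $\|B\|_0$ over all feasible $B\in\mathbb R^{n\times(s+1)n}$.

Thus $\mathcal P_1$ is $\mathcal P_2$ with $s=0$. A *solution* is a minimizer. The *decision version* asks whether the minimum is at most a given integer $K$. A matrix is *dedicated* if each of its columns has at most one non-zero entry.

**Assumption 1:** The matrix $A$ has $n$ distinct eigenvalues $\lambda_1,\ldots,\lambda_n\in\mathbb C$. $\circ$

Fix non-zero row vectors $v^j$ with $v^jA=\lambda_jv^j$, and let $V$ be the invertible matrix with these rows. Every left-eigenvector is a multiple of some $v^j$.

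As in [1], the algorithmic statements take this basis to be available. We give that requirement the following precise meaning.

**Assumption 2:** The matrix $A$ is rational, and for any rational $B$ the zero entries of $VB$ can be located in polynomial time, up to the order of the rows. $\circ$

The second requirement is immediate if $V$ is supplied with rational real and imaginary parts. Section IV-D shows that it holds even when only $A$ is supplied.

## III. Preliminaries and Terminology

Record the zero pattern of $V$ by rows and by columns:
$$\mathcal N_j=\{i: v^j_i\ne0\},\qquad \mathcal S_i=\{j: v^j_i\neq0\}.$$

**Definition 1.** A *multi-cover* is a vector $m\in\mathbb Z_{\ge0}^n$ such that
$$\sum_{i\in\mathcal N_j}m_i\ge s+1\qquad\text{for all }j\in[n].\tag{1}$$
That is, taking $m_i$ copies of each $\mathcal S_i$ covers every $j$ at least $s+1$ times. The *size* of $m$ is $|m|=\sum_i m_i$, and $\tau_s$ denotes the minimum size. A *cover* is a set $\mathcal I\subseteq[n]$ that intersects every $\mathcal N_j$. $\diamond$

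Multi-covers exist because no $\mathcal N_j$ is empty. Lowering an entry larger than $s+1$ to $s+1$ preserves (1), so a minimum multi-cover has all $m_i\le s+1$. Hence this is the problem of [1], which selects among $s+1$ copies of each $\mathcal S_i$. In particular, $\tau_0$ is the minimum cardinality of a cover.

We cite two textbook results.

**Proposition 1** (Popov–Belevitch–Hautus test [11]). The pair $(A,B)$ is controllable if and only if $vB\ne0$ for every complex left-eigenvector $v$ of $A$. $\diamond$

**Proposition 2** ([12, Problem GT2]). It is NP-complete to decide, given a graph and an integer $K$, whether the graph has a *dominating set* of size at most $K$. This is a set of vertices that intersects the closed neighborhood of every vertex. $\diamond$

We also use that Gaussian elimination over $\mathbb Q$ takes polynomial time. Section IV-D needs the same fact for characteristic polynomials and polynomial greatest common divisors [13].

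## IV. Minimal Controllability Problems

Theorem 1, Theorem 2 with Corollary 1, and Theorem 3 give the three parts of the main theorem. Sections IV-C and IV-D are supplements on which they do not depend.

### A. A Characterization of the Solutions

Feasibility amounts to a count of non-zero entries.

**Lemma 1.** Under Assumption 1, $B$ is feasible if and only if $\|v^jB\|_0\ge s+1$ for all $j\in[n]$. $\diamond$

Let $m_i(B)$ be the number of non-zero entries in row $i$ of $B$, and let $m(B)$ be the vector of these counts. For $m\in\{0,\ldots,s+1\}^n$, let $D(m)$ be an $n\times(s+1)n$ matrix with $m_i$ columns equal to $e_i$ for each $i$, and with all other columns zero.

**Theorem 1.** Under Assumption 1, the optimal value of the rMCP is $\tau_s$. A dedicated $B\in\mathbb R^{n\times(s+1)n}$ is a solution if and only if $m(B)$ is a minimum multi-cover. In particular, $D(m)$ is a solution if and only if $m$ is a minimum multi-cover. $\diamond$

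When one input drives several variables, the terms in an entry of $v^jB$ may cancel. To prevent this, given a pattern $\bar B$, let $B(t)$ be the matrix obtained by **replacing each star in row $i$ with $t^{i-1}$**.

**Theorem 2.** Under Assumption 1, an $n\times(s+1)n$ pattern $\bar B$ is the pattern of a solution to the rMCP if and only if it has $\tau_s$ stars and
$$\text{every }\mathcal N_j\text{ meets at least }s+1\text{ columns of }\bar B.\tag{2}$$
In that case almost all realizations of $\bar B$ are solutions, and so is $B(t)$ for some $t\in\{1,\ldots,(s+1)n^2\}$. If Assumption 2 also holds, such a $t$ can be found from $\bar B$ in deterministic polynomial time. $\diamond$

Setting $s=0$ describes every optimal pattern of the MCP.

**Corollary 1.** Under Assumption 1, the patterns of the solutions to the MCP are exactly those obtained by choosing a minimum cover $\mathcal I$ and placing one star, in any column, in each row $i\in\mathcal I$. The conclusions of Theorem 2 hold for each such pattern. In particular, for some $t\in\{1,\ldots,n^2\}$, the matrix whose only non-zero column is
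$$b=\sum_{i\in\mathcal I}t^{i-1}e_i$$
is a solution. $\diamond$

**Remark 1.** We depart from the arXiv version of [1] in two places. Its Algorithm 2 chooses the entries by requiring $v^jB>0$ for all $j$. This can be impossible for the given eigenbasis, and $B(t)$ takes its place. Its Theorem 9 allows any inputs with disjoint supports to be merged. For $s\ge1$, this is valid only when (2) is preserved. Section V gives an example of each issue. $\diamond$

### B. Computational Complexity

Given a graph on $[n]$ with adjacency matrix $M$, put
$$V=nI_n+M,\qquad A=V^{-1}\operatorname{diag}(1,\ldots,n)\,V.\tag{3}$$
The covers of this system are exactly the dominating sets of the graph. This gives the hardness in the next result.

**Theorem 3.** Under Assumptions 1 and 2, the decision versions of the MCP and of the rMCP (with $s$ part of the input) are NP-complete. $\diamond$

**Remark 2.** The exchange argument of [2] has not merely been moved into Proposition 2. It is also unnecessary if one starts directly from satisfiability [14].

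Given a formula in conjunctive normal form with $r$ variables, take one coordinate for each of the $2r$ literals and one for each clause. Let $V$ have the two rows $(e_y\pm e_{\neg y})^\intercal$ for each variable $y$, and the row $(e_c+\sum_{\ell\in c}e_\ell)^\intercal$ for each clause $c$. This matrix is block triangular with invertible diagonal blocks, so it defines $A$ by the second formula in (3).

A cover of size at most $r$ must contain one of $y,\neg y$ for every $y$, and it has room for nothing else. It is therefore a truth assignment. An assignment intersects the support of every clause row exactly when it satisfies the formula. Hence $\tau_0\le r$ if and only if the formula is satisfiable. $\diamond$

### C. Polynomial Approximations

The greedy procedure of [1, Algorithm 3] can be stated as follows.

**Algorithm 1.** Start with $m=0$ and perform rounds $r=1,\ldots,s+1$. In round $r$, as long as
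$$\mathcal R=\Big\{j:\sum_{i\in\mathcal N_j}m_i<r\Big\}$$
is non-empty, add one to $m_i$ for an index $i$ that maximizes $|\mathcal S_i\cap\mathcal R|$. After the last round, return $D(m)$.

**Theorem 4.** Under Assumption 1, Algorithm 1 makes at most $(s+1)n$ greedy selections and returns a feasible matrix with at most $(1+\ln n)\tau_s$ non-zero entries. $\diamond$

### D. Numerical and Computational Remarks

The eigenvectors of a rational matrix may be irrational, and rounding can change their supports. The supports can nevertheless be found exactly by repeated greatest common divisors, a simple case of factor refinement [15].

**Proposition 3.** Given a rational $A$ with distinct eigenvalues and a rational $B$, the zero pattern of $VB$ can be computed, up to the order of its rows, in polynomial time from $A$ and $B$ alone. $\diamond$

Thus, for rational $A$ with distinct eigenvalues, the algorithmic statements above hold without a supplied eigenbasis.

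## V. Illustrative Examples

### A. Minimal Controllability Problem

Let
$$A=\begin{bmatrix}1&0&0\\0&2&0\\2&-1&3\end{bmatrix},\qquad V=\begin{bmatrix}1&0&0\\0&-1&0\\-1&1&-1\end{bmatrix},$$
so that $VA=\operatorname{diag}(1,2,3)V$. The supports are $\{1\}$, $\{2\}$ and $\{1,2,3\}$, and the only minimum cover is $\{1,2\}$. Corollary 1 proposes $b=(1,t,0)^\intercal$, for which $Vb=(1,-t,t-1)^\intercal$. The value $t=1$ fails, and $t=2$ gives a solution.

For every $b$ supported on $\{1,2\}$, the entries of $Vb$ sum to zero. They cannot all be positive, so the program in [1, Algorithm 2] is infeasible for this eigenbasis.

### B. Robust Minimal Controllability Problem

Take the vectors $v^1=(1,1,0)$, $v^2=(0,1,1)$ and $v^3=(1,0,1)$ from an example in [1]. Let $A=V^{-1}\operatorname{diag}(1,2,3)V$ and $s=1$. Adding the three inequalities (1) gives $|m|\ge3$, and $m=(1,1,1)$ attains this bound. By Theorem 1, the three inputs $e_1,e_2,e_3$ form a solution.

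If the first two inputs are merged, then $\mathcal N_1=\{1,2\}$ meets only one column. Whatever the numerical values, the loss of that column destroys controllability.

## VI. Conclusions and Further Research

For dynamics with distinct eigenvalues, the main theorem of [1] follows from a count of non-zero entries, a count of polynomial roots, and the construction (3). When an eigenspace has dimension greater than one, the count in Lemma 1 becomes a rank condition on the surviving columns. A comparably short description of the sparsest robust input matrices in that case would be of interest.

## Appendix

### A. Proof of the Main Theorem

*Proof of Lemma 1.* By Proposition 1 and Assumption 1, $(A,B')$ is uncontrollable exactly when $v^jB'=0$ for some $j$. Deleting columns of $B$ deletes the corresponding entries of $v^jB$. At most $s$ deletions can leave this row zero if and only if $\|v^jB\|_0\le s$. $\blacksquare$

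*Proof of Theorem 1.* The row $v^jB$ is a linear combination, with non-zero coefficients, of the rows of $B$ indexed by $\mathcal N_j$. Therefore
$$\|v^jB\|_0\le\sum_{i\in\mathcal N_j}m_i(B).$$
Equality holds when $B$ is dedicated, since its rows then have disjoint supports. By Lemma 1, $m(B)$ is a multi-cover whenever $B$ is feasible, and the converse holds for dedicated $B$. As $\|B\|_0=|m(B)|$, every feasible $B$ has $\|B\|_0\ge\tau_s$, and a dedicated $B$ is feasible and attains this bound exactly when $m(B)$ is a minimum multi-cover. Such a matrix exists, namely $D(m)$ for any minimum multi-cover $m$. $\blacksquare$

*Proof of Theorem 2.* For a realization $B$ of $\bar B$,
$$(VB)_{jk}=\sum_{i\in\mathcal N_j:\ \bar B_{ik}=\star}v^j_iB_{ik}.$$
The sum is empty unless $\mathcal N_j$ meets column $k$. Necessity thus follows from Lemma 1 and Theorem 1.

Conversely, suppose that $\bar B$ has $\tau_s$ stars and satisfies (2). Choose $s+1$ non-empty sums for each $j$, and let $p(B)$ be the product of these $(s+1)n$ sums. By Lemma 1 and Theorem 1, every realization with $p(B)\ne0$ is a solution.

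At $B=B(t)$, each chosen sum is a non-zero polynomial in $t$ of degree less than $n$, because its terms $v^j_it^{i-1}$ have distinct exponents. So $p(B(t))$ has fewer than $(s+1)n^2$ roots, and some $t\in\{1,\ldots,(s+1)n^2\}$ gives a solution. In particular, $p$ is a non-zero polynomial in the starred entries, so it is non-zero at almost all realizations.

The entries of each candidate $B(t)$ have $O(n\log((s+2)n))$ bits. Under Assumption 2, all candidates can therefore be tested by Lemma 1 in polynomial time. $\blacksquare$

*Proof of Corollary 1.* For $s=0$, condition (2) says that the starred rows form a cover. A cover has at least $\tau_0$ elements. Hence such a pattern has $\tau_0$ stars exactly when the cover is minimum and each of its rows has one star. Now apply Theorem 2. $\blacksquare$

*Proof of Theorem 3.* Assumption 2 with $B=I_n$ provides the sets $\mathcal N_j$. By Theorem 1, the answer is yes exactly when some $m\in\{0,\ldots,s+1\}^n$ satisfies (1) and $|m|\le K$. Such an $m$ can be checked in polynomial time, so both problems are in NP.

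For hardness, take a graph on $[n]$. The matrix $V$ in (3) is strictly diagonally dominant, hence invertible, and $A$ is rational and computable in polynomial time. Since $VA=\operatorname{diag}(1,\ldots,n)V$, the eigenvalues are distinct and the rows of the integer matrix $V$ form a left-eigenbasis. Both assumptions therefore hold.

The support $\mathcal N_j$ is the closed neighborhood of vertex $j$, so the covers are the dominating sets. By Theorem 1, the optimal value of the MCP is the minimum size of a dominating set. By Proposition 2 the MCP is NP-hard, and it is the case $s=0$ of the rMCP. $\blacksquare$

### B. Proofs of the Supplements

*Proof of Theorem 4.* Let $m^*$ be a minimum multi-cover and put $\rho=\tau_s/(s+1)\ge1$. Summing (1) over $j\in\mathcal R$ gives
$$\sum_i m_i^*\,|\mathcal S_i\cap\mathcal R|\ge(s+1)|\mathcal R|,$$
so the selected set contains at least $|\mathcal R|/\rho$ elements of $\mathcal R$. When round $r$ begins, every $j$ is covered at least $r-1$ times. Selecting $i$ therefore removes all of $\mathcal S_i$ from $\mathcal R$, and no index is selected twice in a round. Thus the final $m$ is a multi-cover with all $m_i\le s+1$, and $D(m)$ is feasible by the proof of Theorem 1.

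If a round makes $k\ge1$ selections, then just before the last one we have $1\le|\mathcal R|\le ne^{-(k-1)/\rho}$. Hence $k\le1+\rho\ln n\le\rho(1+\ln n)$. Summing over the $s+1$ rounds gives $|m|\le(1+\ln n)\tau_s$. $\blacksquare$

*Proof of Proposition 3.* Scale $A$ to have integer entries, which preserves its eigenvectors, and let $\chi$ be its characteristic polynomial. For each column $b^k$ of $B$, Gaussian elimination on $b^k,Ab^k,\ldots,A^nb^k$ finds the monic polynomial $g_k$ of least degree with $g_k(A)b^k=0$. For every polynomial $g$ we have $v^jg(A)b^k=g(\lambda_j)v^jb^k$. Since $V$ is invertible, it follows that
$$g_k(z)=\prod_{j:\ v^jb^k\ne0}(z-\lambda_j).$$

Start with a list containing only $\chi$. For each $k$ in turn, replace every member $f$ by $\gcd(f,g_k)$ and $f/\gcd(f,g_k)$, discarding constants. The product of the list remains $\chi$, so the list has at most $n$ members. Because $\chi$ has no repeated roots, each final member $f$ either divides a given $g_k$ or is coprime to it. Thus $f$ accounts for $\deg f$ rows of $VB$, each with support $\{k: f\text{ divides }g_k\}$.

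All these polynomials are monic rational divisors of $\chi$. By Gauss's lemma their coefficients are integers, and these are at most $(1+\max_j|\lambda_j|)^n$ in absolute value. Since $|\lambda_j|\le n\max_{i,l}|A_{il}|$, the coefficients have polynomial length, and the procedure runs in polynomial time. $\blacksquare$
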